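\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{lemma}{Lemma}

\newcommand{\m}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\tm}[1]{\widetilde{\m{#1}}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\vec}{\mathrm{vec}}

\title{The Noisy Linear Model of Coregionalization at Nearly the Computational Cost of Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alie, Stephens and Schmidt showed that the likelihood of the linear model of coregionalization (LMC), for $p$ responses at $n$ locations, can be evaluated in $\cO(pn^3)$ operations. Their formula requires a square coregionalization matrix and data without measurement error. For Mat\'ern and related correlation families with bounded range parameters, we remove both requirements and almost all of the dependence on $n$. A deterministic computation of cost $p^2n^{1+o(1)}$ reduces the data to $p^2n^{o(1)}$ numbers. From these alone, the log-likelihood at any polynomially conditioned parameter value is obtained in $p^3n^{o(1)}$ operations, with error below any prescribed power of $1/n$. The locations are arbitrary in a cube of fixed dimension, and no relation is imposed between the noise covariance and the coregionalization matrix. Up to the factor $n^{o(1)}$, these are the costs for $n$ independent Gaussian vectors. As a consequence, a Metropolis--Hastings chain with the latent fields integrated out can be simulated exactly at an expected cost of $p^3n^{o(1)}$ per iteration.
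\end{abstract}

\section{Introduction}

Likelihood-based inference for a spatial Gaussian model evaluates the same density at thousands of parameter values. With $p$ responses at $n$ locations, a direct evaluation takes $\cO(p^3n^3)$ operations. Much effort has gone into the factor $n^3$, notably through nearest-neighbor conditioning \citep{vecchia}, hierarchical matrices \citep{hackbusch,ambikasaran} and multi-resolution models \citep{katzfuss}. \citet{schafer} prove that near-linear cost is compatible with high accuracy for Green's functions of elliptic operators at evenly spread locations. These methods process all $n$ locations again whenever the parameters change. When they are applied with $p\times p$ blocks, their cost is at least of order $np^3$ per evaluation.

The linear model of coregionalization (LMC) mixes $r$ independent spatial processes through a $p\times r$ matrix $\m A$, and this structure helps with the factor $p^3$. Building on \citet{kyzyurova}, Proposition 1 of \citet{alie} writes the density for square invertible $\m A$ in a form that costs $\cO(pn^3)$. Its authors point out that the gain disappears once measurement error with covariance $\m D$ is added, and they resort to sampling the latent fields. \citet{bruinsma} and \citet{truffinet} retain the gain when $\m A^\top\m D^{-1}\m A$ is diagonal, and the latter show that the likelihood factorizes over the latent processes only in that case. \citet{nuijten} handle a general $\m A$ in $\cO(n(pr^2+r^3))$ operations by a state-space recursion. Beyond one spatial dimension they replace the domain by a chain, with an error dictated by the geometry.

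Another approach does part of the work once, before the parameters are known. The Fourier method of \citet{greengard} needs a single pass over the data, but a uniform error $\varepsilon$ in a Mat\'ern covariance of smoothness $\nu$ in dimension $d$ takes about $\varepsilon^{-d/(2\nu)}$ basis functions. \citet{khan} precompute hierarchical matrices as functions of the parameters, and their online stage still assembles an operator of order $n$. One could also tabulate the likelihood and interpolate, but the LMC has about $p^2$ parameters and a tensor grid is exponentially large in that number.

We show that the roles of $n$ and $p$ can be separated almost completely. After one computation of cost $p^2n^{1+o(1)}$, each evaluation of the noisy LMC likelihood costs $p^3n^{o(1)}$ and does not use the data again. What is stored is an approximate sufficient statistic, in the spirit of \citet{huggins}, with a uniform error bound. The assumptions include the specification of \citet{alie}: exponential correlations on the unit square, range parameters in $[3,30]$ and one noise variance per response. We know of no earlier method for this model whose cost per evaluation is subpolynomial in $n$ and polynomial in $p$.

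The reason is that \emph{at small distances, an LMC is nearly separable}. This is a quantitative form of the observation of \citet{zhang} that, on a bounded domain, only a combination of the Mat\'ern variance and range can be estimated consistently. We split the covariance into fine and coarse scales, as in Ewald summation \citep{ewald,jiang} and the full-scale approximation of \citet{sang}. The coarse part has low rank. The fine part is a small relative perturbation of a separable model, so its inverse and log-determinant have short expansions in Kronecker products whose spatial factors are free of parameters. A suitable cutoff makes both the rank and the number of products $n^{o(1)}$.

Section \ref{model} starts with the separable case, then states the main result, Proposition \ref{main}, and its consequence for hierarchical models. Section \ref{construction} describes the algorithms. The proofs are in the appendices.

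\section{Linear Model of Coregionalization with Noise}\label{model}

We count operations in exact real arithmetic. A comparison, an exponential, a logarithm and an evaluation of the correlation function each count as one. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. A number $N\ge3$ will control both the size of the problem and the accuracy, and $L=\log N$.

\subsection{Separable Specification}\label{separable}

A separable model with noise has covariance $\m K_0=\m B\otimes\m C+\m I\otimes\m D$, where $\m B$ is $n\times n$ and $\m C,\m D$ are $p\times p$. It can be inverted by simultaneous diagonalization \citep{rakitsch}, which gives one term for each eigenvalue of $\m B$. We need far fewer terms. Let
\[
\tau_a=N^{-10}\,2^{a/\lceil L^2\rceil},\qquad a=0,\dots,g,
\]
where $g=\cO(L^3)$ is the first index with $\tau_g\ge N^{10}$, and put
\[
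\kappa_a=2\tau_a\prod_{b\ne a}\frac{\tau_a+\tau_b}{\tau_a-\tau_b},\qquad c_{ab}=\frac{\kappa_a\kappa_b}{\tau_a+\tau_b}.
\]

\begin{proposition}[The Noisy Separable Model]\label{sep}
Suppose that $\m B\succeq\m 0$, $\m C\succ\m 0$ and $N^{-10}\m C\preceq\m D\preceq N^{10}\m C$. Define
\[
\m Z_a=(\m B+\tau_a\m I)^{-1},\quad
\m F_a=\sum_{b=0}^g c_{ab}(\m D+\tau_b\m C)^{-1},\quad
f_a=\sum_{b=0}^g c_{ab}\log\frac{\det(\m D+\tau_b\m C)}{\det((\tau_g+\tau_b)\m C)}.
\]
Then
\begin{align}
\Big\|\m K_0^{-1}-\sum_a\m Z_a\otimes\m F_a\Big\|&\le e^{-L^2}\|\m K_0^{-1}\|,\label{sepinv}\\
\Big|\log\det\m K_0-n\log\det(\tau_g\m C)-\sum_a f_a\,\tr(\m Z_a)\Big|&\le np\big(N^{-10}\|\m B\|+21Le^{-L^2}\big).\label{sepdet}
\end{align}
\end{proposition}

The proof, in Appendix \ref{proofsep}, uses a classical rational approximation of $1/(x+z)$ \citep{oseledets,beckermann}. The useful feature is that the matrices $\m Z_a$ do not depend on $\m C$ or $\m D$.

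\subsection{Non-Separable LMC}\label{general}

Let the columns of the $p\times n$ matrix $\m Y$ be observations at $\m s_1,\dots,\m s_n\in[0,1]^d$. The model is
\begin{equation}
\vec(\m Y)\sim\mathcal N(\m 0,\m\Sigma),\qquad
\m\Sigma=\sum_{j=1}^r\m R_j\otimes\m a_j\m a_j^\top+\m I\otimes\m D,\qquad
[\m R_j]_{ii'}=\rho(\varphi_j|\m s_i-\m s_{i'}|).\label{lmc}
\end{equation}
Here $\m A=(\m a_1,\dots,\m a_r)$ is any $p\times r$ matrix, $\m D\succeq\m 0$ is any noise covariance and $0<\varphi_j\le\bar\varphi$. We write $\theta=(\m A,\varphi_1,\dots,\varphi_r,\m D)$.

\begin{definition}[Regular Correlation Function]\label{regular}
The function $\rho$ is regular if
\[
\rho(x)=\int_{(0,\infty)}e^{-x^2/(4u)}\,\mu(du)
\]
for a probability measure $\mu$ which, on some interval $(0,u_0]$, has density
\[
c_\rho\,u^{\nu-1}\sum_{m\ge0}\psi_mu^{\gamma m},\qquad \psi_0=1,\quad|\psi_m|\le\bar\psi^{\,m}.
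\]
The constants $c_\rho\ge0$ and $u_0,\nu,\gamma,\bar\psi>0$ and the coefficients $\psi_m$ are taken as known.
\end{definition}

Every Mat\'ern correlation is regular, since its mixing density is $u^{\nu-1}e^{-u}/\Gamma(\nu)$. The exponential correlation is the case $\nu=1/2$. The powered exponential $\exp(-x^{2\gamma})$ with $0<\gamma<1$ is regular with $\nu=\gamma$, since the series of \citet{pollard} gives the mixing density
\[
\frac1\pi\sum_{m\ge1}(-1)^{m-1}\frac{\Gamma(m\gamma+1)}{m!}\sin(m\pi\gamma)\,4^{m\gamma}u^{m\gamma-1}.
\]
The Gaussian correlation is regular with $c_\rho=0$.

Our guarantee is uniform over the set
\[
\Theta_N=\big\{\theta:\ \|\m A\m A^\top+\m D\|\le N,\ \ \m\Sigma\succeq N^{-1}\m I\big\}.
\]
The second condition holds whenever $\m D\succeq N^{-1}\m I$. Appendix \ref{noiseless} shows that it also holds without noise, for a polynomially large $N$, when $c_\rho>0$ and the locations and parameters are not too close to degenerate.

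\begin{proposition}[The Noisy LMC Density]\label{main}
Fix $d$, $\bar\varphi$ and a regular $\rho$. There are a constant $C$ and two deterministic algorithms with the following properties. Take any locations in $[0,1]^d$, any data $\m Y$ and any $N\ge\max\{3,n,p,\|\m Y\|_F\}$, and set
\[
\Lambda=\exp\big(C\sqrt{\log N\,\log\log N}\big)=N^{o(1)}.
\]
\begin{enumerate}
\item[(i)] The first algorithm reads the locations, $\m Y$ and $N$. In $\cO(np^2\Lambda)$ operations it returns a summary of $\cO(p^2\Lambda)$ numbers.
\item[(ii)] The second algorithm reads only the summary and a parameter value. For every $r$ and every $\theta\in\Theta_N$, it returns in $\cO((p+r)p^2\Lambda)$ operations a number within $1/N$ of $\log p(\m Y\mid\theta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{proofmain}. The error is absolute and refers to the full log-likelihood. Table \ref{costs} compares the result with the exact formulas. For $r=p\le n$ and polynomial $N$, even a single evaluation from scratch improves on $pn^3$ by a factor of at least $n^{1-o(1)}$.

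\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Method & Restriction & Error & Once & Per evaluation\\
\midrule
Cholesky factorization & none & 0 & & $p^3n^3$\\
\citet{alie} & $\m D=\m 0$ & 0 & & $pn^3$\\
\citet{truffinet} & $\m A^\top\m D^{-1}\m A$ diagonal & 0 & & $pn^3$\\
State-space recursion & $d=1$, half-integer Mat\'ern & 0 & sorting & $p^3n$\\
Proposition \ref{main} & regular $\rho$, fixed $d$ and $\bar\varphi$ & $1/N$ & $p^2n^{1+o(1)}$ & $p^3n^{o(1)}$\\
\bottomrule
\end{tabular}
\caption{Orders of cost for $r=p\le n$ and $N=n^{\cO(1)}$, with classical matrix multiplication.}\label{costs}
\end{table}

Model \eqref{lmc} with $\m A=\m 0$ is that of $n$ independent $\mathcal N(\m 0,\m D)$ vectors. There one forms $\m Y\m Y^\top$ in $\cO(np^2)$ operations, stores $\cO(p^2)$ numbers and pays $\cO(p^3)$ for each value of $\m D$. For $r=\cO(p)$, Proposition \ref{main} matches all three costs of this special case up to the factor $\Lambda$.

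\subsection{Hierarchical Models}\label{hier}

Since \eqref{lmc} is the marginal law of the observations, the latent fields need not be sampled. The remaining error can be removed from a Markov chain by the squeeze principle \citep{devroye}: the exact likelihood is needed only when the approximation is too coarse to decide whether a proposal is accepted.

\begin{proposition}[Exact Collapsed Sampling]\label{mcmc}
In the setting of Proposition \ref{main}, suppose that $N\ge n^3$ and that the prior is supported on $\Theta_N$. Once the summary is computed, any Metropolis--Hastings chain for $p(\theta\mid\m Y)$ can be simulated exactly. Apart from drawing the proposal and evaluating the prior and proposal densities, each iteration takes $\cO((p+r)p^2\Lambda)$ operations in expectation.
\end{proposition}

The proof is in Appendix \ref{proofmcmc}. Proposals may change $\m A$, $\m D$ and all the range parameters at once.

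\section{Construction of the Summary}\label{construction}

From now on, implied constants depend only on $d$, $\bar\varphi$ and $\rho$. Increasing $N$ enlarges $\Theta_N$ and reduces the error, so we may assume that $N$ exceeds any constant depending on these. Set
\begin{gather*}
k=\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad
\eta=\tfrac12N^{-20/k},\qquad
T=\min\big\{1,\ u_0/\bar\varphi^2,\ (\eta/\bar\psi)^{1/\gamma}/\bar\varphi^2\big\},\\
q=\lceil2d/T+12L\rceil,\qquad J=\lceil12L/\nu\rceil,\qquad t_\ell=4^{\ell-J}T\quad(0\le\ell\le J).
\end{gather*}
The cutoff between fine and coarse scales is $T$, and $k$ is the order of our expansions. These choices give
\begin{equation}
\eta\le\tfrac14,\qquad(2\eta)^k=N^{-20},\qquad t_0^\nu\le N^{-12},\qquad \max\{q,L^k\}\le\exp\big(\cO(\sqrt{L\log L})\big).\label{sizes}
\end{equation}

Let $\m G_u\succeq\m 0$ be the $n\times n$ matrix with entries $\exp(-|\m s_i-\m s_{i'}|^2/(4u))$. The fine scales are described by the parameter-free matrices
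\[
\m B_m=\int_{t_0}^T(u/T)^{\gamma m}u^{\nu-1}\m G_u\,du\qquad(0\le m\le k)
\]
and by the $p\times p$ matrices $\m D_+=\m D+N^{-8}\m I$,
\[
\m C_0=N^{-8}\m I+c_\rho\sum_j\varphi_j^{2\nu}\m a_j\m a_j^\top,\qquad
\m C_m=c_\rho\psi_m\sum_j\varphi_j^{2\nu}(\varphi_j^2T)^{\gamma m}\m a_j\m a_j^\top\quad(1\le m\le k).
\]
For the coarse scales, let the columns of $\m U$ be the monomials of degree at most $2q$ evaluated at the locations. There are $n_U=\cO(q^d)$ of them. Lemma \ref{split} below provides a matrix $\m Q$, computable from $\theta$, for which
\[
\m\Sigma\approx\m K+(\m U\otimes\m I)\m Q(\m U\otimes\m I)^\top,\qquad
\m K=\underbrace{\m B_0\otimes\m C_0+\m I\otimes\m D_+}_{\m K_0}+\underbrace{\sum_{m=1}^k\m B_m\otimes\m C_m}_{\m E}.
\]

Let $\m Z_a,\m F_a,f_a$ be as in Proposition \ref{sep} for the triple $(\m B_0,\m C_0,\m D_+)$. Lemma \ref{letters} provides compressed approximations $\tm Z_a$ and $\tm B_m$ of $\m Z_a$ and $\m B_m$. A \emph{word} is an alternating product $\m W$ of these, and its \emph{partner} $\m W^\star$ is the corresponding product of $p\times p$ matrices:
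\[
\m W=\tm Z_{a_1}\tm B_{m_1}\tm Z_{a_2}\cdots,\qquad
\m W^\star=\m F_{a_1}\m C_{m_1}\m F_{a_2}\cdots,\qquad 0\le a_i\le g,\quad1\le m_i\le k.
\]
Words are distinguished by their index sequences, and $\cW_i$ is the set of words with $i$ factors.

\begin{algo}[Summarizing the Data]\label{algsum}
Let $\m X=(\m Y^\top,\m U)$. Store $n$, $N$ and, for every word with at most $2k+1$ factors, the number $\tr(\m W)$ and the matrix $\m X^\top\m W\m X$.
\end{algo}

\begin{algo}[Evaluating the Likelihood]\label{algeval}
Write $\sum^{\pm}$ for $\sum_{i=0}^k(-1)^i\sum_{\m W\in\cW_{2i+1}}$.
\begin{enumerate}
\item From $\theta$, compute $\m Q$, the numbers $f_a$ and the partners of all stored words.
\item From the summary, compute
\begin{gather*}
\lambda=n\log\det(\tau_g\m C_0)+\sum_af_a\,\tr(\tm Z_a)+\sum_{i=1}^k\frac{(-1)^{i-1}}i\sum_{\m W\in\cW_{2i}}\tr(\m W)\,\tr(\m W^\star),\\
\sigma={\sum}^{\pm}\tr(\m W^\star\m Y\m W^\top\m Y^\top),\quad
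\m h={\sum}^{\pm}\vec(\m W^\star\m Y\m W^\top\m U),\quad
\m H={\sum}^{\pm}(\m U^\top\m W\m U)\otimes\m W^\star.
\end{gather*}
\item Return
\[
-\tfrac12\big\{np\log(2\pi)+\lambda+\log\det(\m I+\m Q\m H)+\sigma-\m h^\top(\m I+\m Q\m H)^{-1}\m Q\m h\big\}.
\]
\end{enumerate}
\end{algo}

\section{Discussion}

Measurement error prevents the LMC likelihood from factorizing over the latent processes. We have shown that the likelihood can still be computed quickly, because the latent processes differ mainly at large scales, where few degrees of freedom are involved. The same argument covers any number of latent processes, including nested structures with $r>p$.

The result has limits. It is asymptotic, its constants are large, and we have neither implemented it nor analyzed rounding errors. It concerns complete data and a single correlation family with a common smoothness. The constants depend on $\bar\varphi$, so domains that grow relative to the correlation length are not covered. The identity of \citet{alie} is exact and allows arbitrary matrices $\m R_j$, and it remains the appropriate tool for noiseless data in that generality. We do not know whether $\Lambda$ can be replaced by a power of $\log N$, or whether a comparable summary exists when the smoothness varies across latent processes.

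\appendix

\section{Proof of Proposition \ref{sep}}\label{proofsep}

Let $\zeta(x)=\prod_{a=0}^g(x-\tau_a)/(x+\tau_a)$, whose residue at $-\tau_a$ is $-\kappa_a$. The polynomial
\[
\prod_a(x+\tau_a)(z+\tau_a)-\prod_a(x-\tau_a)(z-\tau_a)
\]
vanishes when $z=-x$, and its quotient by $x+z$ has degree at most $g$ in each variable. Partial fractions in $x$ and then in $z$ therefore give
\begin{equation}
\frac{1-\zeta(x)\zeta(z)}{x+z}=\sum_{a,b}\frac{c_{ab}}{(x+\tau_a)(z+\tau_b)}.\label{cauchy}
\end{equation}
On $[0,\infty)$ every factor of $\zeta$ has modulus at most 1. If $z\in[\tau_0,\tau_g]$, at least $\lceil L^2\rceil$ nodes lie in $[z/2,2z]$, and each contributes a factor of modulus at most $1/3$. Hence $|\zeta(x)\zeta(z)|\le e^{-L^2}$ for $x\ge0$ and $z\in[\tau_0,\tau_g]$.

Let $x_i\ge0$ be the eigenvalues of $\m B$ and $z_j\in[\tau_0,\tau_g]$ those of $\m C^{-1/2}\m D\m C^{-1/2}$. Multiply both $\m K_0^{-1}$ and $\sum_a\m Z_a\otimes\m F_a$ on each side by $\m I\otimes\m C^{1/2}$. The two results are diagonal in a common orthonormal basis. Their eigenvalues are, respectively, $1/(x_i+z_j)$ and the right side of \eqref{cauchy} at $(x_i,z_j)$. The difference in \eqref{sepinv} thus lies between $\pm e^{-L^2}\m K_0^{-1}$, which proves that bound.

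Integrating \eqref{cauchy} in its second variable from $z$ to $\tau_g$ yields
\[
\Big|\log(x+z)-\log\tau_g-\sum_{a,b}\frac{c_{ab}}{x+\tau_a}\log\frac{z+\tau_b}{\tau_g+\tau_b}\Big|
\le\log\Big(1+\frac x{\tau_g}\Big)+e^{-L^2}\log\frac{\tau_g}{\tau_0}.
\]
The right side is at most $N^{-10}x+21Le^{-L^2}$. Since $\log\det\m K_0=n\log\det\m C+\sum_{i,j}\log(x_i+z_j)$, summation proves \eqref{sepdet}. \qed

\medskip
We also record the size of the coefficients. Distinct nodes differ by a factor of at least $2^{1/\lceil L^2\rceil}$, so each ratio in $\kappa_a$ is $\cO(L^2)$. Each logarithm in $f_a$ is $\cO(pL)$. For $p\le N$ it follows that
\begin{equation}
|c_{ab}|,\ |f_a|\le\exp\big(\cO(L^3\log L)\big).\label{coef}
\end{equation}

\section{Proof of Proposition \ref{main}}\label{proofmain}

We use two standard perturbation bounds. If $\m P\succeq x\m I$ has order $m$, with $x>0$, and $\m P'$ is symmetric with $\|\m P'-\m P\|\le\varepsilon\le x/2$, then $\m P'\succ\m 0$ and
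\begin{equation}
\|\m P'^{-1}-\m P^{-1}\|\le2\varepsilon/x^2,\qquad|\log\det\m P'-\log\det\m P|\le2m\varepsilon/x.\label{pert}
\end{equation}
Fix $\theta\in\Theta_N$. The choice of $T$ gives $|\psi_m|(\varphi_j^2T)^{\gamma m}\le\eta^m$. Consequently,
\begin{equation}
\m 0\preceq\m B_m\preceq\m B_0\preceq(N/\nu)\m I,\qquad
\pm\m C_m\preceq\eta^m\m C_0,\qquad
N^{-8}\m I\preceq\m C_0,\ \m D_+\preceq\cO(N)\m I.\label{order}
\end{equation}

The first lemma deals with the scalar integrals. Put $w=\lceil L^5\rceil$ and
\[
b_{m\ell}(z)=\int_{t_{\ell-1}}^{t_\ell}(u/T)^{\gamma m}u^{\nu-1}e^{-z/(4u)}\,du\qquad(0\le m\le k,\ 1\le\ell\le J).
\]

\begin{lemma}\label{scalar}
For $z\ge w^2t_\ell$ we have $0\le b_{m\ell}(z)\le e^{-w^2/4}/\nu$. For $0\le z\le d(w+1)^2t_\ell$, the function $b_{m\ell}$ is within $e^{-w^2/4}/\nu$ of a polynomial of degree less than $8d(w+1)^2$, computable in $L^{\cO(1)}$ operations.
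\end{lemma}
\begin{proof}
The weight in the integral has mass at most $1/\nu$, which gives the first claim. In the second range, $z/(4u)\le\bar x:=d(w+1)^2$. The first $8\bar x$ Taylor terms of the exponential leave an error of at most $\bar x^{8\bar x}/(8\bar x)!\le(e/8)^{8\bar x}\le e^{-w^2/4}$. These terms are integrated in closed form, since only powers of $u$ occur.
\end{proof}

\begin{lemma}\label{split}
From $\theta$ and $N$ one can compute, in $rp^2q^{\cO(1)}$ operations, a symmetric matrix $\m Q$ of order $n_Up$ such that
\[
\|\m\Sigma-\m K-(\m U\otimes\m I)\m Q(\m U\otimes\m I)^\top\|=\cO(N^{-7}).
\]
\end{lemma}
\begin{proof}
Let $\mu_j$ be the image of $\mu$ under $u\mapsto u/\varphi_j^2$, so that $\rho(\varphi_j\sqrt z)=\int e^{-z/(4u)}\mu_j(du)$. On $(0,T]$, the measure $\mu_j$ has density
\[
c_\rho\varphi_j^{2\nu}u^{\nu-1}\sum_{m\ge0}\psi_m(\varphi_j^2T)^{\gamma m}(u/T)^{\gamma m}.
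\]
Discarding $u\le t_0$ and $m>k$ changes the integral by $\cO(t_0^\nu+\eta^k)$. By \eqref{sizes}, uniformly in $z\ge0$,
\begin{equation}
\rho(\varphi_j\sqrt z)=\rho_j^-(z)+\rho_j^+(z)+\cO(N^{-12}),\label{twoparts}
\end{equation}
where
\[
\rho_j^-(z)=c_\rho\varphi_j^{2\nu}\sum_{m=0}^k\psi_m(\varphi_j^2T)^{\gamma m}\sum_{\ell=1}^Jb_{m\ell}(z),\qquad
\rho_j^+(z)=\int_{(T,\infty)}e^{-z/(4u)}\mu_j(du).
\]

The $q$th derivative of $\rho_j^+$ is bounded by $(4T)^{-q}$. Its interpolant at $q$ Chebyshev nodes of $[0,d]$ therefore has error at most $(d/(4T))^q/q!\le(e/8)^q\le N^{-12}$ on that interval. By \eqref{twoparts} and Lemma \ref{scalar}, each nodal value can be computed to within $\cO(N^{-12})$ in $L^{\cO(1)}$ operations. Chebyshev interpolation magnifies nodal errors by at most $\cO(\log q)=\cO(L)$. In $q^{\cO(1)}$ operations we thus obtain coefficients $\pi_{jm}$ with
\[
\Big|\rho(\varphi_j\sqrt z)-\rho_j^-(z)-\sum_{m<q}\pi_{jm}z^m\Big|\le N^{-11}\qquad(0\le z\le d).
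\]

Expanding $|\m s-\m s'|^{2m}$ in monomials shows that the matrix with entries $|\m s_i-\m s_{i'}|^{2m}$ equals $\m U\m\Gamma_m\m U^\top$. Here $\m\Gamma_m$ is symmetric, does not depend on the locations, and costs $q^{\cO(1)}$ operations. Define
\[
\m Q=\sum_{m<q}\m\Gamma_m\otimes\sum_j\pi_{jm}\m a_j\m a_j^\top.
\]
The difference in the statement equals
\[
\sum_j\m\Delta_j\otimes\m a_j\m a_j^\top-N^{-8}(\m B_0+\m I)\otimes\m I
\]
for symmetric matrices with $\|\m\Delta_j\|\le nN^{-11}\le N^{-10}$. The sum lies between $\pm N^{-10}\m I\otimes\m A\m A^\top$, so its norm is at most $N^{-9}$ for every $r$. The other term has norm $\cO(N^{-7})$.
\end{proof}

The next lemma concerns the locations only. It is proved in Appendix \ref{spatial}.

\begin{lemma}\label{letters}
In $nL^{\cO(1)}$ operations one can construct representations of symmetric matrices $\tm Z_a$ and $\tm B_m$ with
\[
\|\tm Z_a-\m Z_a\|\le e^{-L^4}\quad(0\le a\le g),\qquad\|\tm B_m-\m B_m\|\le e^{-L^4}\quad(1\le m\le k).
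\]
A word with at most $2k+1$ factors can then be applied to a vector in $nL^{\cO(1)}$ operations, and its trace can be computed in $nL^{\cO(k)}$ operations.
\end{lemma}

\begin{lemma}\label{series}
The matrix $\m M=\sum^{\pm}\m W\otimes\m W^\star$ is symmetric. With $\lambda$ as in Algorithm \ref{algeval},
\[
\|\m M-\m K^{-1}\|=\cO(N^{-12}),\qquad|\lambda-\log\det\m K|=\cO(N^{-7}).
\]
\end{lemma}
\begin{proof}
By \eqref{order},
\[
\pm\m B_m\otimes\m C_m\preceq\eta^m\m B_m\otimes\m C_0\preceq\eta^m\m K_0.
\]
Summing over $m\ge1$ gives $\pm\m E\preceq2\eta\m K_0$, whatever the locations, the matrix $\m A$ and the noise. In particular $\m K\succ\m 0$. The power series in $\m K_0^{-1/2}\m E\m K_0^{-1/2}$, together with $\|\m K_0^{-1}\|\le N^8$ and \eqref{sizes}, give
\begin{align}
\Big\|\m K^{-1}-\sum_{i=0}^k(-\m K_0^{-1}\m E)^i\m K_0^{-1}\Big\|&\le2N^8(2\eta)^{k+1}\le N^{-12},\label{neumann}\\
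\Big|\log\det\m K-\log\det\m K_0-\sum_{i=1}^k\frac{(-1)^{i-1}}i\tr\{(\m K_0^{-1}\m E)^i\}\Big|&\le2np(2\eta)^{k+1}\le N^{-18}.\label{logseries}
\end{align}

The hypotheses of Proposition \ref{sep} hold by \eqref{order}. Put
\[
\m M_0=\sum_a\tm Z_a\otimes\m F_a,\qquad\tm E=\sum_{m=1}^k\tm B_m\otimes\m C_m.
\]
By \eqref{sepinv}, \eqref{coef} and Lemma \ref{letters}, these symmetric matrices are within $2N^8e^{-L^2}$ of $\m K_0^{-1}$ and $\m E$. All four matrices have norm $N^{\cO(1)}$. Substitute $\m M_0$ and $\tm E$ in the sums of \eqref{neumann} and \eqref{logseries}, one factor at a time. Each sum changes by at most $N^{\cO(k)}e^{-L^2}$, which is below $N^{-12}$ because $k=o(L)$.

After the substitution the first sum is symmetric, and by the mixed product property it equals $\m M$. The second becomes the last term of $\lambda$. The first two terms of $\lambda$ are within $\cO(N^{-7})$ of $\log\det\m K_0$, by \eqref{sepdet}, \eqref{coef} and Lemma \ref{letters}.
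\end{proof}

\paragraph{Accuracy.}
We have $\|\m K\|=\cO(N^2)$. Applying \eqref{pert} to $\m K^{-1}$ and $\m M$ shows that $\m M\succ\m 0$ and
\[
\|\m M^{-1}-\m K\|=\cO(N^{-8}),\qquad|\lambda+\log\det\m M|=\cO(N^{-7}).
\]
Write $\bar{\m U}=\m U\otimes\m I$ and $\m y=\vec(\m Y)$. By Lemma \ref{split}, the symmetric matrix $\tm\Sigma=\m M^{-1}+\bar{\m U}\m Q\bar{\m U}^\top$ is within $\cO(N^{-7})$ of $\m\Sigma$. Recall that $\m\Sigma\succeq N^{-1}\m I$, $np\le N^2$ and $|\m y|\le N$. A second use of \eqref{pert} gives $\tm\Sigma\succ\m 0$ and
\[
|\log\det\tm\Sigma-\log\det\m\Sigma|+|\m y^\top(\tm\Sigma^{-1}-\m\Sigma^{-1})\m y|=\cO(N^{-3}).
\]
Since $(\m W\otimes\m W^\star)\m y=\vec(\m W^\star\m Y\m W^\top)$, the quantities in Algorithm \ref{algeval} are
\[
\sigma=\m y^\top\m M\m y,\qquad\m h=\bar{\m U}^\top\m M\m y,\qquad\m H=\bar{\m U}^\top\m M\bar{\m U}.
\]
The determinant lemma and the Woodbury identity now read
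\[
\det(\m I+\m Q\m H)=\det\m M\,\det\tm\Sigma>0,\qquad
\m y^\top\tm\Sigma^{-1}\m y=\sigma-\m h^\top(\m I+\m Q\m H)^{-1}\m Q\m h.
\]
The output is therefore within $\cO(N^{-3})\le1/N$ of $\log p(\m Y\mid\theta)$.

\paragraph{Cost.}
There are $L^{\cO(k)}$ stored words, each with $1+(p+n_U)^2$ numbers. By Lemma \ref{letters}, Algorithm \ref{algsum} takes $n(p+n_U)^2L^{\cO(k)}$ operations. In Algorithm \ref{algeval}, step 1 takes $rp^2q^{\cO(1)}+p^3L^{\cO(k)}$ operations, step 2 takes $\cO(p^3)+(n_Up)^2L^{\cO(k)}$, and step 3 takes $\cO((n_Up)^3)$. By \eqref{sizes}, we have $q^{\cO(1)}L^{\cO(k)}\le\Lambda$ for a suitable $C$. \qed

\section{Proof of Lemma \ref{letters}}\label{spatial}

This appendix is univariate and uses the block structure of hierarchical matrices \citep{hackbusch}. We give the details because we need arbitrary locations and traces of products. Fix $\tau\in\{\tau_0,\dots,\tau_g\}$, let $\alpha=\nu+d/2$, and define
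\[
\m V_t=\tau\m I+\int_{t_0}^tu^{\nu-1}\m G_u\,du\qquad(t\ge t_0).
\]
We will invert $\m V_T=\m B_0+\tau\m I$ one scale at a time. The decay estimate below uses the exponential conjugation of \citet{combes}.

\begin{lemma}\label{screen}
For all $t\ge t_0$ and all $i,i'$,
\[
\m V_{4t}\preceq2\cdot4^\alpha\,\m V_t,\qquad
\big|[\m V_t^{-1}]_{ii'}\big|\le\frac2\tau\exp\Big(-\frac{|\m s_i-\m s_{i'}|}{2\sqrt{\alpha t}}\Big).
\]
\end{lemma}
\begin{proof}
Let $\m B(t)=\int_0^tu^{\nu-1}\m G_u\,du$, so that $\m V_t=\tau\m I+\m B(t)-\m B(t_0)$. By \eqref{sizes}, $\|\m B(t_0)\|\le nt_0^\nu/\nu\le\tau/4$. The Fourier representation
\[
e^{-|\m s|^2/(4u)}=(u/\pi)^{d/2}\int e^{\mathrm i\m\xi\cdot\m s}e^{-u|\m\xi|^2}\,d\m\xi
\]
shows that $\m G_{4u}\preceq4^{d/2}\m G_u$, and hence $\m B(4t)\preceq4^\alpha\m B(t)$. Thus $\m V_{4t}\preceq4^\alpha(\m V_t+\m B(t_0))\preceq2\cdot4^\alpha\m V_t$.

Take $\m v\in\mathbb R^d$ with $|\m v|^2=1/(4\alpha t)$, and let $\m\Phi=\mathrm{diag}(e^{\m v\cdot\m s_i})$. Completing the square gives
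\[
e^{\m v\cdot\m s}e^{-|\m s|^2/(4u)}=e^{u|\m v|^2}e^{-|\m s-2u\m v|^2/(4u)},
\]
and $1\le e^{u|\m v|^2}\le2$ for $u\le t$ because $\alpha>1/2$. In particular, $\|\m\Phi\m B(t_0)\m\Phi^{-1}\|\le2nt_0^\nu/\nu\le\tau/2$.

The symmetric part of $\m\Phi\m B(t)\m\Phi^{-1}$ is the matrix of the stationary kernel $\cosh(\m v\cdot\m s)\int_0^tu^{\nu-1}e^{-|\m s|^2/(4u)}du$. Its spectral density is $\pi^{-d/2}$ times
\[
\int_0^tu^{\alpha-1}e^{-u|\m\xi|^2}e^{u|\m v|^2}\cos(2u\,\m\xi\cdot\m v)\,du.
\]
Since $\cos x\ge1-x^2/2$, the product of the last two factors is at least $1-4u^2|\m\xi|^2|\m v|^2\ge1-u|\m\xi|^2/\alpha$. The integral is therefore at least
\[
\int_0^tu^{\alpha-1}e^{-u|\m\xi|^2}\Big(1-\frac{u|\m\xi|^2}\alpha\Big)du=\frac{t^\alpha e^{-t|\m\xi|^2}}\alpha>0,
\]
so this symmetric part is positive semidefinite. It follows that $\m x^\top\m\Phi\m V_t\m\Phi^{-1}\m x\ge\tau|\m x|^2/2$ for all $\m x$, whence $\|\m\Phi\m V_t^{-1}\m\Phi^{-1}\|\le2/\tau$. Read off entry $(i,i')$ with $\m v$ in the direction of $\m s_i-\m s_{i'}$.
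\end{proof}

\paragraph{Layers.}
For $1\le\ell\le J$, the \emph{cells} of level $\ell$ are the cubes $\sqrt{t_\ell}\,(\m z+[0,1)^d)$, $\m z\in\mathbb Z^d$, that contain a location. There are at most $n$ per level. They are found by bisection and kept in sorted lists, at a cost of $L^{\cO(1)}$ per location or lookup. The distance between two cells is the maximum-norm distance between their indices. Cells at distance at most $w$ are \emph{neighbors}. The grids are nested, and the parents of neighbors are neighbors.

A \emph{layer} of level $\ell\ge1$ is a matrix given as a sum of terms $\m x\m z^\top$, where $\m x$ and $\m z$ are supported on neighboring cells of that level, with $L^{\cO(1)}$ terms per pair of cells. A layer of level 0 is a multiple of $\m I$. Applying the terms one by one gives the following rule.
\begin{quote}
$(\ast)$ Suppose a vector is supported on a set of cells of level $\ell$. Its product with a layer of level at most $\ell$ is supported on the neighbors of these cells, and costs $L^{\cO(1)}$ operations per location in those neighbors.
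\end{quote}
Each $\tm Z_a$ and $\tm B_m$ will be a sum of at most one layer per level. Put $\delta=e^{-2L^4}$.

\paragraph{The matrices $\tm B_m$.}
Write $\m B_m=\sum_\ell\m P_{m\ell}$, where $\m P_{m\ell}$ has entries $b_{m\ell}(|\m s_i-\m s_{i'}|^2)$. Squared distances are at most $d(w+1)^2t_\ell$ between neighboring cells of level $\ell$, and at least $w^2t_\ell$ between other cells. Define $\tm P_{m\ell}$ by the polynomial of Lemma \ref{scalar} in the first case and by zero in the second. Then $\|\tm P_{m\ell}-\m P_{m\ell}\|\le ne^{-w^2/4}/\nu\le\delta$.

Let the columns of $\m U_\ell$ be the monomials of degree at most $16d(w+1)^2$, restricted to each cell in turn. Expanding the polynomial gives $\tm P_{m\ell}=\m U_\ell\m Q_{m\ell}\m U_\ell^\top$, where $\m Q_{m\ell}$ is symmetric and has nonzero blocks only between neighbors. Thus $\tm P_{m\ell}$ is a symmetric layer, computable in $nL^{\cO(1)}$ operations. The sum $\tm B_m=\sum_\ell\tm P_{m\ell}$ has error at most $J\delta\le e^{-L^4}$.

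\paragraph{The matrices $\tm Z_a$.}
We construct symmetric approximations $\m\Omega_\ell$ of $\m V_{t_\ell}^{-1}$, each a sum of layers of levels $0,\dots,\ell$. Start from $\m\Omega_0=\tau^{-1}\m I$, which is exact. With $\beta=4^{\alpha+1}$, the polynomial
\[
\chi(x)=\frac1\beta\sum_{i=0}^{w-1}\Big(1-\frac{1+x}\beta\Big)^i
\]
is within $2(1-1/(2\beta))^w\le\delta$ of $1/(1+x)$ on $[-1/2,\beta-1]$. Given $\m\Omega=\m\Omega_{\ell-1}$, put $\tm P=\tm P_{0\ell}$, $\m S=\m\Omega\m U_\ell$ and
\begin{equation}
\m\Delta=\m\Omega\tm P\,\chi(\m\Omega\tm P)\,\m\Omega
=\m S\big[\m Q_{0\ell}\,\chi(\m U_\ell^\top\m S\m Q_{0\ell})\big]\m S^\top.\label{update}
\end{equation}
This matrix is symmetric. Let $\m\Delta^\circ$ retain only its entries between neighboring cells of level $\ell$, and set $\m\Omega_\ell=\m\Omega-\m\Delta^\circ$.

We first bound the cost. By $(\ast)$, the matrix $\m S$ costs $nL^{\cO(1)}$ operations. Its rows in a given cell are nonzero only in columns attached to neighbors of that cell. The number of such columns is $L^{\cO(1)}$, with a bound depending only on $w$ and $d$. The bracket in \eqref{update} has blocks of order $L^{\cO(1)}$ that vanish between cells at distance greater than $2w^2$. Sparse multiplication computes it in $nL^{\cO(1)}$ operations. Each block of $\m\Delta^\circ$ is then a sum of rank-one terms, one for each column just described. Hence $\m\Delta^\circ$ is a layer, it costs $nL^{\cO(1)}$ operations, and its number of terms per pair does not grow with $\ell$.

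We next bound $\varepsilon_\ell=\|\m\Omega_\ell-\m V_{t_\ell}^{-1}\|$. Suppose inductively that $\varepsilon_{\ell-1}\le e^{-L^4}$. All the matrices $\m V_{t_\ell}$ have spectrum in $[N^{-10},N^{11}]$. By \eqref{pert}, $\m\Omega\succ\m 0$ and
\[
\|\m\Omega^{-1}-\m V_{t_{\ell-1}}\|\le N^{\cO(1)}\varepsilon_{\ell-1},\qquad
\|(\m\Omega^{-1}+\tm P)^{-1}-\m V_{t_\ell}^{-1}\|\le N^{\cO(1)}(\varepsilon_{\ell-1}+\delta).
\]
Lemma \ref{screen} gives $\m 0\preceq\m P_{0\ell}\preceq(\beta/2-1)\m V_{t_{\ell-1}}$. The matrix $\m\Xi=\m\Omega^{1/2}\tm P\m\Omega^{1/2}$ therefore has spectrum in $[-1/2,\beta-1]$, and
\[
\m\Omega-\m\Delta-(\m\Omega^{-1}+\tm P)^{-1}
=\m\Omega^{1/2}\,\m\Xi\,\{(\m I+\m\Xi)^{-1}-\chi(\m\Xi)\}\,\m\Omega^{1/2}
\]
has norm at most $N^{\cO(1)}\delta$. These estimates control the entries of $\m\Omega_\ell-\m V_{t_\ell}^{-1}$ between neighboring cells. Between other cells, $\m\Omega_\ell$ vanishes and Lemma \ref{screen} bounds the entries of $\m V_{t_\ell}^{-1}$ by $2N^{10}e^{-w/(2\sqrt\alpha)}\le\delta$. The spectral norm is at most $n$ times the largest entry, so
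\[
\varepsilon_\ell\le N^{\cO(1)}(\varepsilon_{\ell-1}+\delta),
\]
with a constant independent of $\ell$. Since $\varepsilon_0=0$ and $J=\cO(L)$, we obtain $\varepsilon_\ell\le e^{\cO(L^2)}\delta\le e^{-L^4}$, which closes the induction. Take $\tm Z_a=\m\Omega_J$ for $\tau=\tau_a$.

\paragraph{Words.}
The cost of applying a word to a vector follows from $(\ast)$. For the trace, expand the word into at most $(J+1)^{2k+1}=L^{\cO(k)}$ products of layers. A product in which all levels are 0 is a multiple of $\m I$. In any other product, rotate the factors cyclically so that the last has the highest level, say $\ell$. Let $\m\Pi$ be the product of the other factors. The trace is the sum of $\m z^\top\m\Pi\m x$ over the terms $\m x\m z^\top$ of the last factor.

By $(\ast)$, computing one summand involves only locations whose cell of level $\ell$ is within distance $(2k+1)w$ of the cell of $\m x$. It costs $L^{\cO(1)}$ operations per such location. Each location is involved in $L^{\cO(1)}$ summands. Each product thus costs $nL^{\cO(1)}$ operations, and the trace of the word costs $nL^{\cO(k)}$. \qed

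\section{Proof of Proposition \ref{mcmc}}\label{proofmcmc}

A proposal with zero prior density is rejected at once. Otherwise the current and proposed values lie in $\Theta_N$. Let $x$ be the logarithm of the Metropolis--Hastings ratio. The exact chain draws a uniform variable $\upsilon$ on $(0,1)$ and accepts when $\log\upsilon\le x$.

Two calls to Algorithm \ref{algeval} give $\tilde x$ with $|\tilde x-x|\le2/N$. If $|\log\upsilon-\tilde x|>2/N$, comparison with $\tilde x$ gives the same decision as comparison with $x$. Otherwise, compute $x$ directly from \eqref{lmc} in $\cO(n^3p^3+rn^2p^2)$ operations. The density of $\log\upsilon$ is at most 1, so this happens with probability at most $4/N\le4/n^3$. Its contribution to the expected cost is $\cO(p^3+rp^2)$. \qed

\section{The Model Without Noise}\label{noiseless}

Suppose that $c_\rho>0$, that $\m D=\m 0$, that $\m A$ has rank $p$, and that the locations are at least $s_{\min}>0$ apart. For $u\le u_*:=s_{\min}^2/(4\log(2n))$, the off-diagonal entries of $\m G_u$ are at most $1/(2n)$, so $\m G_u\succeq\m I/2$. Since $\m R_j=\int\m G_{u/\varphi_j^2}\,\mu(du)$,
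\[
\m\Sigma\succeq\tfrac12\min_j\mu\big((0,\varphi_j^2u_*]\big)\ \m I\otimes\m A\m A^\top.
\]
By Definition \ref{regular}, $\mu((0,x])$ is at least a positive constant times $\min(x,1)^\nu$. Hence $\theta\in\Theta_N$ for an $N$ that is polynomial in $n$, $1/s_{\min}$, $1/\min_j\varphi_j$, $\|\m A\|$ and $\|(\m A\m A^\top)^{-1}\|$. For these correlation families, Proposition \ref{main} therefore includes the square noiseless model of \citet{alie}.

\end{document}
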